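# Common Randomness in the Robust Design of Stochastic Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization is used in team problems to make policies depend continuously on the model. We ask how much common randomness a team needs if its policies must be both continuous in the model and nearly optimal. We fix a finite sequential team with a rational reward, and let the model range over all joint laws of the state and the observations with a given prior and $n$ observation values. If a natural linear relaxation is exact for all models, then a number of common random bits independent of $n$ suffices. Otherwise, for every sufficiently small fixed accuracy, the common signal must take at least order $n\log n$ values, and order $n\log^2 n$ values suffice. The required number of bits is then $\log_2 n+\Theta(\log\log n)$, for any fixed number of agents. The upper bound, which is not an efficient algorithm, is obtained by regularizing the model instead of the policy.

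**Index Terms.** Team decision theory, regularization, robustness, common randomness, Borsuk–Ulam theorem.

## I. Introduction

In a stochastic team [1], [2], [3], several agents with different observations maximize one expected reward. Optimal policies can jump under an arbitrarily small change of the model. This matters when each agent computes its policy from its own copy of the model, because components of different optimal policies need not work well together.

Saldi [4] proposed to obtain robustness by subtracting strongly convex functions of the policies from the reward. When the regularization is strong enough, the regularized problem has a unique solution, which a distributed algorithm computes. The loss in the original problem is bounded by the oscillation of the regularizers. Since uniqueness requires strong regularization, this bound need not be small.

This suggests a question. *What does a team need in order to be robust and nearly optimal at the same time?* Unlimited common randomness is enough: the agents can jointly sample a deterministic team policy from a softmax distribution. That signal takes exponentially many values in the number $n$ of observations. We determine how small it can be made, up to a logarithmic factor.

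Three lines of earlier work are relevant. The first studies continuity of values and performance under misspecification [5], [6], [7]. There the whole policy is designed from one model, so the agents do not have to reconcile different models.

The second is replicable learning [8]. Dixon et al. [9] showed, using shifted grids of the kind introduced in [10], that $\log_2 d+O(1)$ shared bits allow independent runs to agree on an estimate of $d$ parameters. A static team with $N$ agents has order $n^N$ parameters, so this gives $N\log_2 n+O(1)$ bits. Topological lower bounds for replicability appear in [9], [11]. Fleming and Yoshida [12] proved related lower bounds on the sensitivity of approximation algorithms, with no limit on randomness.

The third is the theory of valued constraint satisfaction. Kolmogorov, Thapper and Živný [13], [14] showed that a finite-valued constraint problem is either solved by its basic linear relaxation or is NP-hard.

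In this paper, we study the least number $K(n,\varepsilon)$ of values of a uniform common signal for which some continuous design is $\varepsilon$-optimal in every model. The observations may be correlated given the state, and they may depend on earlier actions. For a rational reward whose relaxation is not exact, we prove that
$$
c\,n\ln n\le K(n,\varepsilon)\le C\varepsilon^{-5}n\ln^2 n
$$
for all small $\varepsilon$ and large $n$, with constants that depend on the team. Thus the coefficient $N$ above can be replaced by $1$, and $1$ is optimal. Moreover, $\log_2 n+O(1)$ bits are not enough, although a policy has only $O(n)$ parameters. We do not determine the exact power of $\ln n$. When the relaxation is exact, $K(n,\varepsilon)$ is bounded in $n$.

The proofs use several known tools. The upper bound combines regularized maximum entropy estimation [15], Maurey's sampling argument [16], and an encoding argument of Cohen et al. [17]. A related approximation of distributions, without continuity, is given in [18]. The lower bound uses the hardness condition of [14], the Fourier analysis of linearity testing [19], and a random subspace argument in the style of Kashin. The exact case adapts rounding by discretization [20].

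Section II introduces the model. Sections III and IV prove the upper and lower bounds. Section V treats exact teams and gives examples, and Section VI concludes.

## II. Stochastic Team Model

A *team* consists of a finite state space $\mathsf X$, a prior $\mathbb P$ of full support, finite action spaces $\mathsf U_1,\dots,\mathsf U_N$, and a reward
$$
p:\mathsf X\times\mathsf U\to[0,1],\qquad \mathsf U:=\prod_i\mathsf U_i .
$$
It also specifies sets $A_i\subset\{1,\dots,i-1\}$ of agents whose actions may affect the observation of Agent $i$. These data are fixed throughout. We write $\Delta_i$ for the set of distributions on $\mathsf U_i$, and $[k]:=\{1,\dots,k\}$.

A *slot* is a pair $s=(i,a)$ with $a\in\prod_{j\in A_i}\mathsf U_j$. Let $S$ be the set of slots and $m:=|S|$. For a static team, all $A_i$ are empty and $m=N$.

Let $\mathsf Y$ be an observation space with $n$ elements. A *model* is a distribution $\mu$ on $\mathsf E:=\mathsf X\times\mathsf Y^S$ with first marginal $\mathbb P$. Nature draws $(x,\mathbf y)\sim\mu$, and Agent $i$ observes $y_{(i,u_{A_i})}$. The models form a polytope $\mathcal M_n$. They describe the observation channels of [4] when the state there may have an additional component that does not enter the reward.

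A policy $\gamma$ consists of maps $\gamma_i:\mathsf Y\to\Delta_i$. Its reward is
$$
J(\mu,\gamma):=\sum_{x,\mathbf y}\mu(x,\mathbf y)\sum_{u}p(x,u)\prod_i\gamma_i\bigl(u_i\mid y_{(i,u_{A_i})}\bigr),
$$
which is affine in each $\gamma_i$. We identify deterministic policies with maps $g:\mathsf Y\to\mathsf U$. If all the values $g_i(y)\sim\gamma_i(\cdot|y)$ are drawn independently, then
$$
J(\mu,\gamma)=E\,J(\mu,g).\tag{1}
$$
Hence $J^*(\mu):=\max_\gamma J(\mu,\gamma)$ is attained by a deterministic policy. The *loss* of $\gamma$ at $\mu$ is $J^*(\mu)-J(\mu,\gamma)$.

### A. Robust Designs

**Definition 1.** A *robust design with $k$ signals* is a list $\Phi^1,\dots,\Phi^k$ of continuous maps from $\mathcal M_n$ to policies. The agents observe a common uniform $l\in[k]$, independent of $(x,\mathbf y)$, and apply $\Phi^l(\mu)$. We define
$$
L_k(n):=\inf_\Phi\max_{\mu\in\mathcal M_n}\Bigl[J^*(\mu)-\frac1k\sum_{l}J(\mu,\Phi^l(\mu))\Bigr]
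$$
and $K(n,\varepsilon):=\min\{k:L_k(n)\le\varepsilon\}$.

The next result gives $L_k(n)$ a meaning that does not refer to continuity.

**Proposition 1.** Suppose that Agent $i$ chooses its policy as an arbitrary function $\Psi_i^l$ of private data, which is either

1. an arbitrary estimate $\mu^i\in\mathcal M_n$ with $\|\mu^i-\mu\|_1<\eta$, or
2. $t$ independent samples from $\mu$, drawn independently for different agents.

Then the minimax loss is at least $L_k(n)$. It converges to $L_k(n)$ as $\eta\to0$ or $t\to\infty$, respectively.

*Proof.* In the first case, cover $\mathcal M_n$ by finitely many open balls of radius $\eta$ with centers $\mu_j$, and take a subordinate partition of unity $(\phi_j)$. The design $\Phi_i^l(\mu):=\sum_j\phi_j(\mu)\Psi_i^l(\mu_j)$ is continuous. Since $J$ is affine in each agent's policy, the loss of $\Phi$ is an average of losses of $\Psi$ under admissible estimates.

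In the second case, let $\Phi_i^l(\mu)$ be the expectation of $\Psi_i^l$ over the samples. It is a polynomial in $\mu$, and its loss equals the expected loss of $\Psi$.

Conversely, let each agent apply a nearly optimal robust design to its estimate, or to a point of $\mathcal M_n$ nearest to its empirical law. Uniform continuity gives the stated limits. ∎

### B. The Relaxed Team

A vector $v$ that assigns an action $v_{(i,a)}\in\mathsf U_i$ to each slot determines $u$ recursively by $u_i=v_{(i,u_{A_i})}$. Put $r(x,v):=p(x,u)$.

Given distributions $\delta=(\delta_s)_{s\in S}$, let $R(x,\delta)$ be the expectation of $r(x,v)$ when the $v_s\sim\delta_s$ are independent. Let $\bar R(x,\delta)$ be the largest expectation over all couplings of the $\delta_s$. Then $\bar R\ge R$, and $\bar R$ is concave in $\delta$. Modifying a coupling one coordinate at a time gives
$$
|\bar R(x,\delta)-\bar R(x,\xi)|\le\tfrac12\sum_s\|\delta_s-\xi_s\|_1.\tag{2}
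$$

Write $\gamma(\mathbf y):=(\gamma_i(y_{(i,a)}))_{(i,a)\in S}$, so that $J(\mu,\gamma)=\sum\mu(x,\mathbf y)R(x,\gamma(\mathbf y))$. Define $\bar J(\mu,\gamma)$ by replacing $R$ with $\bar R$. Its maximum $\bar J^*(\mu)$ is the value of a linear program.

**Definition 2.** The team is *exact* if $\bar J^*(\mu)=J^*(\mu)$ for all $n$ and all $\mu\in\mathcal M_n$.

## III. Regularized Models and the Upper Bound

We call a continuous map $\tau:\mathcal M_n\to\mathbb R^d$ an *$\eta$-summary* if, for each $t\in\mathbb R^d$, a single policy has loss at most $\eta$ at all models in $\tau^{-1}(t)$. The shifted grids of [9], [10] turn a summary into a design.

**Lemma 1.** If there is an $\eta$-summary of dimension $d$, then $L_k(n)\le\eta+d/k$ for all $k$.

*Proof.* Fix $\eta'>\eta$. We claim that, for small $h>0$, the models mapped into any cube of side $h$ share a policy of loss at most $\eta'$. Otherwise, a sequence of offending cubes shrinks to a point $t$ in the range of $\tau$. The policy associated with $t$ loses more than $\eta'$ at some model mapped into each of these cubes. A limit point of these models lies in $\tau^{-1}(t)$, which is a contradiction.

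For $l\in[k]$, consider the grid with walls $\{t:t_j\in h(l/k+\mathbb Z)\}$, $j\in[d]$. Assign such a policy to each cell, and let $\gamma^l(\mu)$ be the policy of a cell containing $\tau(\mu)$. Put
$$
\lambda_l(\mu):=\min\Bigl\{1,\frac{2k}{h}\operatorname{dist}\bigl(\tau(\mu),\text{walls of grid }l\bigr)\Bigr\}.
$$
For a fixed policy $\gamma^0$, the map $\Phi^l:=\lambda_l\gamma^l+(1-\lambda_l)\gamma^0$ is continuous, since $\lambda_l$ vanishes on the walls.

In each coordinate direction, the walls of all the grids are $h/k$ apart. Hence $\lambda_l(\mu)<1$ for at most $d$ indices $l$. These indices lose at most $1$, and the others lose at most $\eta'$. Finally, let $\eta'\downarrow\eta$. ∎

The key step is that the whole model has a summary of nearly linear dimension.

**Proposition 2.** For $n\ge2$ and $\eta\in(0,1)$, there is a $16\eta$-summary of dimension
$$
d\le C_0\,\eta^{-4}\,n\ln(2|\mathsf U|)\ln^2|\mathsf E|,
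$$
where $C_0$ is an absolute constant.

*Proof.* For a deterministic policy $g$, write $J(\mu,g)=\langle\mu,r_g\rangle$ with $r_g:\mathsf E\to[0,1]$. Let $\mathcal F$ be the convex hull of the functions $\pm r_g$, and define the seminorm
$$
\|\zeta\|_{\mathcal F}:=\max_{F\in\mathcal F}\langle\zeta,F\rangle=\max_g|\langle\zeta,r_g\rangle| .
$$
For distributions $\nu,\nu'$ on $\mathsf E$, the standard inequalities for the Hellinger distance give
$$
\|\nu-\nu'\|_{\mathcal F}\le\tfrac12\|\nu-\nu'\|_1\le\|\sqrt\nu-\sqrt{\nu'}\|_2\le\sqrt{\mathrm{KL}(\nu\|\nu')}.\tag{3}
$$

*Step 1: regularization.* Let $\pi$ be uniform on $\mathsf E$ and $\Lambda:=\eta^{-1}\ln|\mathsf E|$. Define
$$
\mu^{\rm reg}:=\arg\min_\nu\ \bigl\{\Lambda\|\mu-\nu\|_{\mathcal F}+\mathrm{KL}(\nu\|\pi)\bigr\},
$$
where $\nu$ ranges over all distributions on $\mathsf E$. The objective is jointly continuous and strictly convex in $\nu$. Hence $\mu^{\rm reg}$ is unique and continuous in $\mu$. Comparison with $\nu=\mu$ gives
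$$
\|\mu-\mu^{\rm reg}\|_{\mathcal F}\le\eta.\tag{4}
$$
By the minimax theorem, $\Lambda\langle\mu-\nu,F\rangle+\mathrm{KL}(\nu\|\pi)$ has a saddle point $(\mu^{\rm reg},F)$ with $F\in\mathcal F$. Minimizing over $\nu$ for this $F$ shows that $\mu^{\rm reg}=\nu_F$, where $\nu_F\propto\exp(\Lambda F)$.

*Step 2: a small net.* Let $T:=\lceil\Lambda^2/\eta^2\rceil$. Write $F$ as the mean of a random element of $\{\pm r_g\}$, and let $\hat F$ be the average of $T$ independent copies. We have
$$
\mathrm{KL}(\nu_F\|\nu_{\hat F})=\Lambda\langle\nu_F,F-\hat F\rangle+\ln\bigl\langle\nu_F,e^{\Lambda(\hat F-F)}\bigr\rangle .
$$
The first term has mean zero. By Jensen's inequality and Hoeffding's lemma, the second has mean at most $\Lambda^2/(2T)\le\eta^2$.

Let $\mathcal N$ be the set of vectors $\sqrt{\nu_{\hat F}}$, over all averages $\hat F$ of $T$ elements of $\{\pm r_g\}$. Then $|\mathcal N|\le(2|\mathsf U|^n)^T$. By (3), every $\sqrt{\mu^{\rm reg}}$ lies within Euclidean distance $\eta$ of $\mathcal N$.

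*Step 3: encoding.* We follow [17]. By the Johnson–Lindenstrauss lemma, there is a map $\psi:\mathcal N\to\mathbb R^d$ with $d=O(T\ln(2|\mathsf U|^n))$ that multiplies each distance by a factor in $[1,2]$. By Kirszbraun's theorem, $\psi$ has a $2$-Lipschitz extension to $\mathbb R^{\mathsf E}$. Put $\tau(\mu):=\psi(\sqrt{\mu^{\rm reg}})$.

Suppose that $\tau(\mu_1)=\tau(\mu_2)$, and let $q_1,q_2\in\mathcal N$ be the corresponding net points. Then
$$
\|q_1-q_2\|_2\le\|\psi(q_1)-\psi(q_2)\|_2\le4\eta ,
$$
and so $\|\sqrt{\mu_1^{\rm reg}}-\sqrt{\mu_2^{\rm reg}}\|_2\le6\eta$. By (3) and (4), $\|\mu_1-\mu_2\|_{\mathcal F}\le8\eta$. An optimal deterministic policy for $\mu_1$ therefore loses at most $16\eta$ at $\mu_2$. ∎

**Theorem 1.** There is an absolute constant $C$ such that, for every team, $n\ge2$ and $\varepsilon\in(0,1)$,
$$
K(n,\varepsilon)\le C\varepsilon^{-5}\,n\ln(2|\mathsf U|)\ln^2(|\mathsf X|n^m).
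$$

*Proof.* Apply Proposition 2 with $\eta=\varepsilon/32$, and then Lemma 1 with $k=\lceil2d/\varepsilon\rceil$. ∎

## IV. The Lower Bound

We construct a family of models indexed by a sphere of dimension of order $n\ln n$, in which antipodal points give the same model. We then show that a bounded number of odd equations forces a policy to be suboptimal.

The first lemma encodes a parity constraint in any team that is not exact.

**Lemma 2.** Suppose that $p$ is rational and the team is not exact. Then there are a model $\mu_0$ on a finite observation space $\mathsf Y_0=\{0,1,2,3,4\}\sqcup\mathsf O$, elements $a_+,a_-\in\mathsf U$, and functions $\chi_u:\mathsf U\to\{\pm1\}$ for $u\in\mathsf U$, with the following properties.

(i) For each $\sigma\in\{\pm1\}^4$ with $\prod_j\sigma_j=-1$, some optimal deterministic policy $g_\sigma$ has $g_\sigma(0)=a_-$ and $g_\sigma(j)=a_{\sigma_j}$ for $j\in[4]$.

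(ii) Every optimal deterministic policy $g$ satisfies $\prod_{j=1}^4\chi_{g(0)}(g(j))=-1$.

*Proof.* See Appendix A. ∎

The second lemma supplies the logarithmic factor. It gives a sphere of lossy source codes whose dimension is proportional to the number of codewords times their length.

**Lemma 3.** For each $\eta\in(0,1)$, there are $c_\eta>0$ and $D_\eta$ with the following property. Let $D\ge D_\eta$, $B\ge2^D$ and $d\le c_\eta BD$. Then there are channels $Q_z$ from $\{\pm1\}^D$ to $[B]$, continuous in $z\in\mathbb S^d$, such that:

(i) $Q_{-z}(\cdot|w)=Q_z(\cdot|-w)$ for all $z$ and $w$;

(ii) for each $z$, some decoder $[B]\to\{\pm1\}^D$ recovers a uniform input with at most $\eta D$ wrong bits on average.

*Proof.* See Appendix B. ∎

**Theorem 2.** Suppose that $p$ is rational and the team is not exact. Then there are $\varepsilon_0,c>0$ such that the following holds for all large $n$. For every robust design with $k\le c\,n\ln n$ signals, there is a model $\mu\in\mathcal M_n$ with
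$$
J(\mu,\Phi^l(\mu))\le J^*(\mu)-\varepsilon_0\qquad\text{for all }l\in[k].
$$
In particular, $L_k(n)\ge\varepsilon_0$.

*Proof.* Take $\mu_0$ from Lemma 2. Let $\theta>0$ be the smallest loss at $\mu_0$ of a deterministic policy that is not optimal. Such policies exist, since constant policies violate (ii). Put
$$
\eta:=\theta/56,\quad B:=\lfloor n/|\mathsf Y_0|\rfloor,\quad D:=\lfloor\tfrac13\log_2B\rfloor,\quad d:=\lfloor c_\eta BD\rfloor .
$$
Then $d$ is of order $n\ln n$. We choose $c$ so that $k|\mathsf U|\le d$ for all large $n$. Lemma 3 gives channels $Q_z$ for words of length $D$ and $Q_z'$ for words of length $3D$, both indexed by $\mathbb S^d$.

*Step 1: the models.* Draw $w_1,w_2,w_3$ independently and uniformly from $\{\pm1\}^D$, and put $w_4:=-w_1w_2w_3$ coordinatewise. Given these words, draw independently
$$
b_j\sim Q_z(\cdot|w_j)\quad(j\in[4]),\qquad b_0\sim Q_z'(\cdot|w_1,w_2,w_3).
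$$
Regard $\{0\}\sqcup[B]\sqcup(\mathsf O\times[B])$ as a subset of $\mathsf Y$. Define a random map $\iota:\mathsf Y_0\to\mathsf Y$ by
$$
\iota(0)=0,\qquad\iota(j)=b_j\ \ (j\in[4]),\qquad\iota(o)=(o,b_0)\ \ (o\in\mathsf O).
$$
Let $\mu_z$ be the law of $(x,(\iota(y_s))_s)$, where $(x,\mathbf y)\sim\mu_0$ is independent of $\iota$. Then $\mu_z\in\mathcal M_n$ is continuous in $z$, and
$$
J(\mu_z,\gamma)=E\,J(\mu_0,\gamma\circ\iota).\tag{5}
$$
Negating all four words preserves their joint law. Hence Lemma 3(i) gives $\mu_{-z}=\mu_z$.

*Step 2: the optimal value.* Fix $z$ and $t\in[D]$. We define a deterministic policy $g^t$ using the decoders of Lemma 3.

- At observation $0$, it takes the value $a_-$.
- At $b\in[B]$, it takes the value $a_+$ or $a_-$ according to the $t$-th decoded bit.
- At $(o,b)$, it decodes the $t$-th bits of the three words, completes them to a vector $\sigma$ with product $-1$, and takes the value $g_\sigma(o)$.

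If all seven decoded bits are correct, then $g^t\circ\iota$ is optimal for $\mu_0$. Averaged over $t$, the probability of an error is at most $7\eta$. By (5),
$$
J^*(\mu_z)\ge J^*(\mu_0)-\theta/8.\tag{6}
$$

*Step 3: the choice of $z$.* For $l\in[k]$ and $u\in\mathsf U$, define $f_{l,u,z}:\{\pm1\}^D\to[-1,1]$ by
$$
f_{l,u,z}(w):=\sum_bQ_z(b|w)\sum_{u'\in\mathsf U}\chi_u(u')\prod_i\Phi_i^l(\mu_z)(u_i'|b).
$$
Write $\hat f(I):=E[f(w)\prod_{t\in I}w(t)]$, $I\subset[D]$, for the Fourier coefficients of a function $f$. Put
$$
H_{l,u}(z):=\sum_{|I|\text{ odd}}\hat f_{l,u,z}(I)^3 .
$$
Since $\mu_{-z}=\mu_z$, we have $f_{l,u,-z}(w)=f_{l,u,z}(-w)$. Thus the $H_{l,u}$ are at most $d$ continuous odd functions on $\mathbb S^d$. By the Borsuk–Ulam theorem, they have a common zero. Fix such a $z$.

*Step 4: every signal fails.* Let $f=f_{l,u,z}$, and let $M$ be the largest $|\hat f(I)|$ with $|I|$ odd. The cube of this coefficient is cancelled by the cubes of the other odd coefficients. Parseval's identity therefore gives $M^3\le M(1-M^2)$, and so $M^2\le1/2$. Consequently,
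$$
E\prod_{j=1}^4f(w_j)=\sum_I(-1)^{|I|}\hat f(I)^4\ge-M^2\ge-\tfrac12.\tag{7}
$$

Given $\iota$, draw a deterministic policy $g$ on $\mathsf Y_0$ from $\Phi^l(\mu_z)\circ\iota$ as in (1). The value $g(0)$ is independent of the words and of $g(1),\dots,g(4)$. Given the words, $g(1),\dots,g(4)$ are independent, and $\chi_u(g(j))$ has mean $f_{l,u,z}(w_j)$.

By (7), the sign $\prod_j\chi_{g(0)}(g(j))$ has mean at least $-1/2$. It is therefore $+1$ with probability at least $1/4$, and in that case $g$ is not optimal by Lemma 2(ii). From (1) and (5), we get
$$
J(\mu_z,\Phi^l(\mu_z))\le J^*(\mu_0)-\theta/4 .
$$
Together with (6), this proves the theorem with $\varepsilon_0=\theta/8$. ∎

The theorem limits what regularizing the policy can achieve, even if its output is rounded afterwards.

**Corollary 1.** Under the assumptions of Theorem 2, every $(\varepsilon_0/2)$-summary has dimension at least of order $n\ln n$. In particular, let $n$ be large, and let $\Omega$ be a continuous function of the policy such that $J(\mu,\cdot)-\Omega$ has a unique maximizer for every $\mu\in\mathcal M_n$. Then no policy chosen as a function of this maximizer alone, continuously or not, has loss at most $\varepsilon_0/2$ at every model.

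*Proof.* For $k=\lfloor c\,n\ln n\rfloor$, Theorem 2 and Lemma 1 give $\varepsilon_0\le\varepsilon_0/2+d/k$. This proves the first claim. A unique maximizer is continuous in $\mu$ and has only $n\sum_i|\mathsf U_i|$ coordinates, so it is not such a summary. ∎

## V. Exact Teams and the Dichotomy

For exact teams, we apply the regularizers of [4] to the relaxed reward. Since that reward is concave, they can be arbitrarily weak.

**Proposition 3.** If the team is exact, then $\sup_nK(n,\varepsilon)<\infty$ for every $\varepsilon>0$.

*Proof.* Let $\eta:=\varepsilon/(m+2)$. Choose finite sets $\mathsf D_i\subset\Delta_i$ such that the open $l_1$-balls of radius $\eta$ around their points cover $\Delta_i$.

Consider the models in which every slot of Agent $i$ takes values in $\mathsf D_i$. The policy $\gamma_i(\xi)=\xi$ shows that $\bar J^*(\mu)\ge\sum\mu(x,\xi)\bar R(x,\xi)$. By exactness, each such model has a deterministic policy $g$ with
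$$
\sum_{x,\xi}\mu(x,\xi)\bigl[\bar R(x,\xi)-R(x,g(\xi))\bigr]\le0 .
$$
By the minimax theorem, one distribution on $g$ satisfies this inequality on average for all these models. Approximating it by a rational distribution gives $g^1,\dots,g^k$ with $\sum_x\mathbb P(x)e(x)\le\eta$, where
$$
e(x):=\max_\xi\Bigl[\bar R(x,\xi)-\frac1k\sum_lR(x,g^l(\xi))\Bigr].
$$
The number $k$ depends only on the team and on $\varepsilon$.

Take partitions of unity $(\phi_{i,\xi})_{\xi\in\mathsf D_i}$ subordinate to the balls. Let $f_i^l(\delta)\in\Delta_i$ be the law of $g_i^l(\xi)$ when $\xi$ has probabilities $\phi_{i,\xi}(\delta)$. These maps are continuous. Drawing $\xi$ independently in every slot and using (2), we obtain
$$
\bar R(x,\delta)-\frac1k\sum_lR(x,f^l(\delta))\le e(x)+m\eta\qquad\text{for all }x,\delta .\tag{8}
$$

Now let $n$ be arbitrary. Choose continuous strongly convex functions $\Omega_i$ on $\Delta_i$ whose oscillations sum to at most $\eta$. The function
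$$
\bar J(\mu,\gamma)-\frac1n\sum_{i,y}\Omega_i(\gamma_i(y))
$$
is strictly concave in $\gamma$. Its maximizer $\hat\gamma(\mu)$ is therefore continuous in $\mu$, and $\bar J(\mu,\hat\gamma(\mu))\ge J^*(\mu)-\eta$. By (8), the design $\Phi_i^l(\mu):=f_i^l\circ\hat\gamma_i(\mu)$ loses at most $(m+2)\eta=\varepsilon$. ∎

**Theorem 3.** Fix a team with a rational reward.

1. If the team is exact, then $\log_2K(n,\varepsilon)=O(1)$ as $n\to\infty$, for every fixed $\varepsilon>0$.
2. Otherwise, for every fixed $\varepsilon\in(0,\varepsilon_0)$,
$$
\log_2n+\log_2\ln n-O(1)\le\log_2K(n,\varepsilon)\le\log_2n+2\log_2\ln n+O(1).
$$

*Proof.* Combine Proposition 3 with Theorems 1 and 2. ∎

### Example 1: Agreeing on the State

Consider a static team with $N\ge2$, a uniform prior, $\mathsf U_i=\mathsf X$, and $p(x,u)=1\{u_1=\dots=u_N=x\}$. Here $\bar R(x,\delta)=\min_i\delta_i(x)$.

With two states, comparing all the numbers $\gamma_i(1|y)$ with one uniform threshold gives a random deterministic policy of mean reward $\bar J(\mu,\gamma)$. The team is therefore exact.

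With three states, let each agent independently observe a uniformly chosen state other than $x$. Choosing uniformly between the two states not observed gives $\bar J^*\ge1/2$. For a deterministic policy, let $n_i(x)$ count the $y\ne x$ with $g_i(y)=x$. Since $n_i(x)\le2$ and $\sum_xn_i(x)\le3$, the reward is at most
$$
\frac1{12}\sum_xn_1(x)n_2(x)\le\frac5{12}.
$$
Thus adding a third state raises the requirement from $O(1)$ to $\log_2n+\Theta(\log\log n)$ bits.

### Example 2: One-Bit Signaling

Let $N=2$ and $\mathsf X=\mathsf U_1=\mathsf U_2=\{0,1\}$, with a uniform prior and $p(x,u)=1\{u_2=x\}$. In the static case, $\bar R=R$ and the team is exact.

Now let $A_2=\{1\}$, and take the model with $n=1$, for which $J^*=1/2$. Let the action $v_1$ of Agent 1 be uniform, and put $v_{(2,a)}=x+a+v_1$ modulo $2$. All marginals are uniform and $u_2=x$, so $\bar J^*=1$. Hence allowing a single binary signaling link puts the team in the second case of Theorem 3.

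## VI. Conclusion

For a fixed finite team with a rational reward and a small fixed accuracy, robust design over all models requires either $O(1)$ or $\log_2n+\Theta(\log\log n)$ common random bits. Exactness of the linear relaxation decides between the two cases. The upper bound comes from regularizing the relaxed team in the first case, and the model in the second.

It remains open where $K(n,\varepsilon)$ lies between $n\ln n$ and $n\ln^2n$. Our lower bound also uses observations that are correlated given $x$, so it leaves open the case of conditionally independent channels.

## Appendix

### A. Proof of Lemma 2

For $x\in\mathsf X$, define $c_x:\mathsf U^S\to\mathbb Q$ by $c_x((u^s)_s):=-r(x,v)$, where $v_{(i,a)}$ is the $i$-th component of $u^{(i,a)}$. An *instance* is a sum, with nonnegative rational weights, of these functions applied to tuples of variables. Up to the normalization and rationality of the weights, $-J(\mu,g)$ is an instance whose variables are the observations.

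A *unary fractional polymorphism* is a distribution $\omega$ on maps $h$ of the domain into itself such that $\sum_h\omega(h)\,c_x\circ h\le c_x$ for all $x$. Here $h$ acts on every argument. We call $h$ *admissible* if it lies in the support of some such $\omega$. We use two published results, numbered as in the arXiv versions.

**(a)** ([13, Theorem 5] and [14, Theorem 6, Lemma 1].) Suppose that the basic linear relaxation does not give the optimal value of some instance. Then there is an admissible map $\kappa$ whose image $\mathsf C\subset\mathsf U$ has the following properties. On the domain $\mathsf C$, every admissible map is a permutation. Moreover, there are distinct $a_+,a_-\in\mathsf C$ and functions $\psi,\phi$ with
$$
\arg\min\psi=\{a_+,a_-\},\qquad
\phi(a_+,a_-)=\phi(a_-,a_+)<\phi(a_+,a_+)=\phi(a_-,a_-).
$$
Both functions are obtained from instances on $\mathsf C$ by fixing some arguments to constants and minimizing over auxiliary variables.

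**(b)** ([14, Lemma 5].) On either domain, $h$ is admissible if and only if $h\circ g$ is a minimizer whenever $g$ is a minimizer of an instance.

The basic relaxation in [13] assigns a distribution on $\mathsf U$ to each variable, and a coupling of the relevant distributions to each term. Given a policy $\gamma$, assign $\bigotimes_i\gamma_i(y)$ to the variable $y$. Extend the couplings that define $\bar R$ by drawing the missing components independently. This feasible point has cost $-\bar J(\mu,\gamma)$. Since the team is not exact, some model has a strict gap, and the gap survives rational approximation of the weights. Hence (a) applies.

*Removing constants.* Let $\omega$ be a unary fractional polymorphism on $\mathsf C$. It is supported on permutations, so the two sides of $\sum_h\omega(h)\,c_x\circ h\le c_x$ have the same sum over $\mathsf C^S$. They are therefore equal. Each $c_x\circ h$ has the same Euclidean norm as $c_x$, so strict convexity gives $c_x\circ h=c_x$. Thus admissible maps on $\mathsf C$ preserve all costs.

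For each other map $h:\mathsf C\to\mathsf C$, (b) gives an instance with a minimizer $g$ such that $h\circ g$ is not a minimizer. Replace each variable $y$ by a variable named $g(y)$. The new instance has variable set $\mathsf C$, the identity minimizes it, and $h$ does not. Let $\mathcal I_0$ be the sum of these instances. The identity minimizes $\mathcal I_0$ on $\mathsf C$, and every minimizer on $\mathsf C$ is a cost-preserving permutation.

*Expressing parity.* On the domain $\mathsf C$, let
$$
\mathcal I_1:=\sum_{j<j'\le4}\phi(t_j,t_{j'})+2\sum_{j\le4}\phi(t_j,t_5)+M_1\sum_{j\le5}\psi(t_j).
$$
For large $M_1$, every minimizer has $t_j=a_{\sigma_j}$ for some signs $\sigma_j$. On such assignments, $\mathcal I_1$ is an increasing affine function of
$$
(\sigma_1+\sigma_2+\sigma_3+\sigma_4+2\sigma_5)^2 .
$$
So the patterns $(\sigma_1,\dots,\sigma_4)$ of the minimizers are exactly those with product $-1$.

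Expand $\phi$ and $\psi$ with fresh auxiliary variables. Replace each constant by the variable of $\mathcal I_0$ with that name, and add $M_0\mathcal I_0$. Call the resulting instance $\mathcal I$.

For large $M_0$, a minimizer $g$ of $\mathcal I$ on $\mathsf C$ restricts to a cost-preserving permutation $\alpha$ on the variables of $\mathcal I_0$. Then $\alpha^{-1}\circ g$ has the same cost and restricts to the identity, so it minimizes $\mathcal I_1$. It follows also that every minimizer of $\mathcal I_1$, extended by the identity, minimizes $\mathcal I$ on $\mathsf C$. By (b) applied to $\kappa$, it minimizes $\mathcal I$ on $\mathsf U$ as well.

Name the variables $t_1,\dots,t_4$ as $1,\dots,4$, and the variable $a_-$ of $\mathcal I_0$ as $0$. This gives (i). Define $\chi_u(u'):=-1$ if $\kappa(u')=\kappa(u)$, and $\chi_u(u'):=1$ otherwise. If $g$ minimizes $\mathcal I$ on $\mathsf U$, then $\kappa\circ g$ minimizes it on $\mathsf C$. Hence $\kappa(g(0))=\alpha(a_-)$ and $\kappa(g(j))=\alpha(a_{\sigma_j})$ with $\prod_j\sigma_j=-1$. This gives (ii).

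*Matching the prior.* Scale $\mathcal I$ so that the total weight of each $c_x$ is at most $\mathbb P(x)$. Put the remaining weight on a term whose arguments all equal one new variable $o_x$. These terms do not interact with the others, and the weights now form a model $\mu_0$. ∎

### B. Proof of Lemma 3

We use standard estimates for nets, Gaussian matrices and bounded differences [21]. Put $\alpha:=\eta/6$. Let $\varphi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[\alpha,\infty)$, and be linear in between. For $w\in\{\pm1\}^D$ and $\xi\in\mathbb R^D$, define
$$
\ell(w,\xi):=\frac1D\sum_t\varphi(w_t\xi_t).
$$
With $d_H$ denoting the Hamming distance, we have
$$
d_H(w,\operatorname{sgn}\xi)\le D\,\ell(w,\xi)\le d_H(w,\operatorname{sgn}\xi)+\#\{t:|\xi_t|<\alpha\}.\tag{9}
$$

Let $\mathsf A\subset\{\pm1\}^D$ have density at least $\alpha$, and let $\xi$ be standard Gaussian. Put $Z:=d_H(\operatorname{sgn}\xi,\mathsf A)/D$. The bounded differences inequality gives
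$$
\alpha\le\Pr(Z=0)\le\exp\bigl(-2D(EZ)^2\bigr),
$$
so $EZ\le\alpha$ for large $D$. By (9), $\min_{w\in\mathsf A}\ell(w,\xi)$ has mean at most $2\alpha$. A second application of the same inequality gives
$$
\Pr\Bigl(\min_{w\in\mathsf A}\ell(w,\xi)>3\alpha\Bigr)\le e^{-2\alpha^2D}.\tag{10}
$$

Let $G$ be a $BD\times(d+1)$ standard Gaussian matrix. Split $Gz$ into blocks $\xi_1(z),\dots,\xi_B(z)\in\mathbb R^D$. For a fixed $z\in\mathbb S^d$, these are independent standard Gaussian vectors. Put $\rho:=\alpha^2/5$, and take a $\rho$-net of $\mathbb S^d$ with at most $(3/\rho)^{d+1}$ points. Consider the following property.

> $(\ast)$ For every net point $z'$ and every $\mathsf A$ of density at least $\alpha$, more than half of the blocks satisfy $\min_{w\in\mathsf A}\ell(w,\xi_b(z'))\le3\alpha$.

There are at most $2^{2^D}\le2^B$ sets $\mathsf A$, and at most $2^B$ sets of blocks. By (10), property $(\ast)$ fails with probability at most
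$$
(3/\rho)^{d+1}\,4^B\,e^{-\alpha^2BD}.
$$
This is less than $1/2$ if $D_\eta$ is large and $c_\eta$ is small. In that case, we also have $\|G\|\le3\sqrt{BD}$ with probability greater than $1/2$. Fix a matrix with both properties.

Let $z\in\mathbb S^d$, and put $\mathsf A_z:=\{w:\min_b\ell(w,\xi_b(z))>4\alpha\}$. We claim that $\mathsf A_z$ has density less than $\alpha$. Take a net point $z'$ within distance $\rho$ of $z$. Since $\|G(z-z')\|_2^2\le9BD\rho^2$, at least half of the blocks satisfy
$$
\|\xi_b(z)-\xi_b(z')\|_2\le\rho\sqrt{18D}.
$$
On these blocks, $\ell(w,\cdot)$ changes by at most $\sqrt{18}\,\rho/\alpha\le\alpha$ for every $w$. If $\mathsf A_z$ had density at least $\alpha$, one of these blocks would also satisfy the inequality in $(\ast)$. Some $w\in\mathsf A_z$ would then have $\ell(w,\xi_b(z))\le4\alpha$, a contradiction. Hence $E\min_b\ell(w,\xi_b(z))\le5\alpha$ for uniform $w$.

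Finally, define
$$
Q_z(b|w)\propto\Bigl(\alpha+\min_{b'}\ell(w,\xi_{b'}(z))-\ell(w,\xi_b(z))\Bigr)_+ .
$$
The normalizing sum is at least $\alpha$, so $Q_z$ is continuous in $z$. The identity $\ell(w,-\xi)=\ell(-w,\xi)$ gives (i). By (9), the decoder $b\mapsto\operatorname{sgn}\xi_b(z)$ makes at most $6\alpha D=\eta D$ errors on average, which gives (ii). ∎
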